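# The Error Curves of Parallelized Stochastic Gradient Descent at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallelized stochastic gradient descent has two knobs, the learning rate $\eta$ and the number $k$ of machines. We determine how its limiting error can depend on them on a single dataset. We treat strongly convex, $H$-smooth losses with gradient variance $\sigma^2$ at the optimum, on finite grids of settings, in the limit $\eta H\to0$. Dimension and condition number are unrestricted.

On one machine the error obeys exactly one law: it grows with $\eta$ at slope at most $\sigma^2/2$. Every nonnegative curve from the origin that obeys this law is approached by squared hinge support vector machines, however often it falls. If the number $m$ of examples satisfies $\eta Hm\to0$, exactly one more law appears, namely that the error is nondecreasing. This threshold is sharp. For general convex losses we also characterize all curves in $k$, and all joint surfaces in $(\eta,k)$ on which $k$ machines gain at most a factor $k$.

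## 1 Introduction

When a run of stochastic gradient descent (SGD) stops improving, one can lower the learning rate or add machines. Zinkevich, Weimer, Smola and Li [1] analyzed both remedies for the following procedure.

**Algorithm 1** ParallelSGD$(\{c^1,\dots,c^m\},T,\eta,w_0,k)$

> **for** each of $k$ machines, independently, starting at $w_0$ **do**
> &emsp;repeat $T$ times: draw $i$ uniformly and set $w\leftarrow w-\eta\nabla c^i(w)$
> **end for**
> **return** the average of the $k$ final vectors

They showed by a contraction argument that every machine approaches the same stationary distribution. They then bounded the limiting error by a term of order $\eta$ plus terms that decay with $k$. This bound is proportional to $\eta$, and it shows diminishing returns in $k$, as do their experiments. We ask which of these features belong to the error itself.

Three lines of later work bear on the question. The first sharpens upper bounds. [2] bound the time-averaged error by $\eta\sigma^2/(2(1-\eta H))$ plus a transient, and [3] obtain faster rates for averaging under higher-order smoothness.

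The second proves lower bounds. [4, 5] exhibit biases that averaging cannot remove, and [6] determine exact worst-case errors for sequential SGD. Here the hard instance may depend on the parameters of the run, so these results do not say how one dataset responds when the parameters change.

The third fixes a sufficiently differentiable problem and lets $\eta\to0$. The stationary distribution then becomes normal [7, 8], and its moments have expansions in $\eta$ [9]. How small $\eta$ must be depends on the problem, for instance through its higher derivatives.

We describe the set of *all* error curves, in the spirit of the characterization of GMRES convergence curves in [10]. The table shows the answers for $\eta H\to0$, with $\mathcal E_k(\eta)\ge0$ the limiting error and $\mathcal E_1(0)=0$. Each row is necessary and sufficient.

| What varies | Complete list of constraints |
|---|---|
| $\eta$, with $k=1$ | slope in $(-\infty,\sigma^2/2]$ |
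| $\eta$, with $k=1$ and $\eta Hm\to0$ | slope in $[0,\sigma^2/2]$ |
| $k$, with $\eta$ fixed | nonincreasing, and $\mathcal E_1-\mathcal E_k\le(1-\frac1k)\eta\sigma^2/2$ |
| both, among surfaces with $\mathcal E_k\ge\mathcal E_1/k$ | nonincreasing in $k$, and slope of $\mathcal E_1$ at most $\sigma^2/2$ |

## 2 Formalism

This section states the results, and the appendix proves them. The argument has four parts.

- Coupling two copies of SGD at different learning rates yields the constraints.
- If each example pushes on coordinates of its own, the parameter vector is essentially a list of recently seen examples, each shrunk according to its age. We prescribe a separate schedule of forgetting for each learning rate.
- One convex objective enforces all these schedules at once, provided some linear inequalities hold. We solve these inequalities whenever the constraints are met.
- Contraction shows that SGD follows the prescribed behavior.

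### 2.1 Loss and Error Surfaces

A *problem* consists of functions $c^i(w)=\frac\lambda2\|w\|^2+f^i(w)$, $i=1,\dots,m$, on a Euclidean space. Here $\lambda>0$, each $f^i$ is convex, and each $\nabla c^i$ is $H$-Lipschitz. Let $c$ be their average and $w^*$ its minimizer. We assume
$$\sigma^2:=\mathbf E_i\|\nabla c^i(w^*)\|^2>0 .$$
If every $f^i$ is $G$-Lipschitz, as in [1], then $\sigma\le G$. An *SVM* is a problem with $f^i(w)=\frac12\max(0,1-y^i\,w\cdot x^i)^2$, labels $y^i=\pm1$ and $\|x^i\|\le1$.

For $\eta<1/H$ the maps $\phi^i(w)=w-\eta\nabla c^i(w)$ are contractions. SGD therefore converges to a unique, compactly supported stationary distribution $D^*_\eta$ (see [1, Theorem 17, Lemmas 5 and 6]). For independent $w^1,\dots,w^k\sim D_\eta^*$ put
$$\mathcal E_k(\eta)=\mathbf E\,c\Big(\frac{w^1+\dots+w^k}{k}\Big)-c(w^*),\qquad \mathcal E_\infty(\eta)=c(\mathbf E w^1)-c(w^*).$$
Thus $\mathcal E_k$ is the error of Algorithm 1 as $T\to\infty$, and $\mathcal E_\infty$ is the quantity bounded in [1, Theorem 9].

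Fix relative rates $0<r_1<\dots<r_n\le1$ and machine counts $k\in\{1,\dots,K,\infty\}$. We use the conventions $r_0=e_{0,1}=0$ and $1/\infty=0$.

**Definition 1** *The* surface *of a problem at base rate $\eta$ is the array $2\mathcal E_k(r_j\eta)/(\eta\sigma^2)$. An array $e=(e_{j,k})$ is* attainable *if it is the limit of the surfaces of a sequence of problems and base rates with $\eta H\to0$. Attainable* curves *$(e_{j,1})$ are defined in the same way.*

The attainable set is closed. Quadratic losses give the single point $e_{j,k}=r_j/(2k)$.

### 2.2 Contraction Towards a Surrogate

To identify a stationary distribution we compare SGD with a chain that is easier to describe.

**Lemma 2** *Let $\eta<1/H$. Let $\hat\phi^1,\dots,\hat\phi^m$ be measurable maps of a bounded set $Y$ into itself, and let $y_t$ be the chain that applies them at random, from any initial distribution. Put $\varepsilon^i=\hat\phi^i-\phi^i$. Suppose that on $Y$*
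$$\mathbf E_i\|\varepsilon^i\|^2\le V,\qquad\|\mathbf E_i\varepsilon^i\|\le B,$$
*where $V>0$. Then for some $t$ there is a coupling of $y=y_t$ with $w\sim D^*_\eta$ such that*
$$\lambda\,\mathbf E\|w-y\|^2\le Q:=\mathbf E\big[(\nabla c(w)-\nabla c(y))\cdot(w-y)\big]\le\frac{13V}{\eta}+\frac{16B^2}{\eta^2\lambda}.$$

Appendix A gives the proof.

### 2.3 Laws for the Stationary Distribution

We begin with what holds on every problem.

**Theorem 3** *Let $\eta H\le\frac12$ and $0\le r<1$. Then $\mathcal E_k(\eta)$ is nonincreasing in $k$, and*
$$\mathcal E_1(\eta)-\mathcal E_k(\eta)\le\Big(1-\frac1k\Big)\frac{\eta\sigma^2}{2}\big(1+\sqrt{2\eta H}\big)^2,$$
$$\mathcal E_1(\eta)-\mathcal E_1(r\eta)\le(1-r)\frac{\eta\sigma^2}{2}\Big(1+\frac{3\sqrt{\eta H}}{1-r}\Big)^2 .$$

The proof is in Appendix B. Hence every attainable array satisfies
$$e_{j,1}\ge e_{j,2}\ge\dots\ge e_{j,K}\ge e_{j,\infty}\ge0,\tag{L1}$$
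$$e_{j,1}-e_{j,k}\le(1-1/k)\,r_j,\tag{L2}$$
$$e_{j,1}-e_{j-1,1}\le r_j-r_{j-1}.\tag{L3}$$

None of these says that a smaller learning rate is better. That does hold when each example is drawn many times in $1/(\eta H)$ steps, so that the accumulated noise is nearly normal.

**Theorem 4** *For each $r\in(0,1)$ there is a constant $C_r$ such that every problem with $\eta Hm\le\frac12$ satisfies*
$$\mathcal E_1(r\eta)\le\mathcal E_1(\eta)+C_r\sqrt{\eta Hm}\;\eta\sigma^2 .$$

The proof is in Appendix C. In the limit $\eta Hm\to0$ we obtain a fourth law,
$$e_{j,1}\ge e_{j-1,1}.\tag{L4}$$

Our *main theorem* is a converse to Theorem 3.

**Theorem 5** *Suppose that $n=1$, or that $e_{j,k}\ge e_{j,1}/k$ for all $j$ and all finite $k$. Then $e$ is attainable if and only if it satisfies (L1), (L2) and (L3).*

*Moreover, for each such attainable $e$ and each $\epsilon>0$ there are constants $\lambda,H,C$ with the following property. For every $\eta\le1/C$ and every even $m\ge C/\eta$, some problem with parameters $\lambda,H,m$, with $\sigma=1$ and with $G\le1+\epsilon$ has its surface within $\epsilon$ of $e$.*

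For $K=1$ the hypothesis is vacuous. The pair of curves $(\mathcal E_1,\mathcal E_\infty)$ is therefore characterized without any proviso.

Theorem 5 uses general convex losses. All curves in $\eta$ already occur for linear prediction with the loss of [1, Appendix J].

**Theorem 6** *Let $(e_{j,1})$ be nonnegative and satisfy (L3). Then the array with $e_{j,k}=e_{j,1}$ for all $k$ is attainable by SVMs.*

Theorem 4 has a converse as well.

**Theorem 7** *A curve $(e_{j,1})$ is attainable by a sequence with $\eta Hm\to0$ if and only if it satisfies (L3) and (L4).*

Appendices D to H prove these three theorems.

### 2.4 Discussion of the Characterization

The bound $\mathcal E_1=O(\eta G^2)$ of [1] can be strengthened from a bound on the error to a bound on its slope, namely (L3). In the limit of Definition 1, Theorem 6 shows that no further relation between single-machine errors holds, even for SVMs. By Theorem 5, the error of the stationary mean may lie anywhere between $0$ and $\mathcal E_1$, independently at each learning rate.

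Theorems 5 and 7 locate the point at which the error starts to behave as normal asymptotics suggest. Monotonicity is forced when $\eta Hm\to0$. It can fail by a constant multiple of $\eta\sigma^2$ when $\eta Hm$ is a large constant or anything larger. The latter range includes the large-scale setting of [1], where a machine sees only a small part of the data.

There are three limitations. The examples have high dimension, and their condition number depends on $e$ and $\epsilon$. The SVMs are very large, and their $\sigma$ is much smaller than their largest gradient. Finally, we do not characterize joint surfaces with superlinear gain in $k$. Appendix B shows that these obey additional constraints, so the proviso in Theorem 5 cannot simply be deleted.

## 3 Examples

Each array below is attainable, so the behavior described occurs to any desired accuracy.

**Lowering the learning rate:** Take $r_j=2^{j-n}$ and $e_{j,k}=2^{1-j}r_1$ in Theorem 6. On one SVM, each of $n-1$ successive halvings of the learning rate doubles the error, for every number of machines.

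**Adding machines:** Take $n=1$ and $r_1=1$. Let $e_{1,k}=1$ for $k<100$ and $e_{1,k}=1/k$ otherwise. Then 99 machines are no better than one, and the hundredth divides the error by 100. One may also take $e_{1,1}=\frac12$ and $e_{1,k}=0$ for $k\ge2$. A second machine then gains an arbitrarily large factor.

**Doing both:** Let $e_{j,k}=r_j/k$ for even $j$ and $e_{j,k}=r_j$ for odd $j$. The single-machine error is proportional to the learning rate. Yet averaging alternates between a full factor $k$ and no gain, however finely the rates are spaced.

## 4 Conclusion

At small learning rates, smooth strong convexity limits how fast the stationary error of SGD can rise with the learning rate. It says that the error does rise only when the dataset is small compared with $1/(\eta H)$. It also ensures that more machines never hurt, but it does not imply diminishing returns. Guarantees of a more regular shape must use more information, such as bounds on the dimension, the conditioning or higher derivatives.

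## A Proof of Lemma 2

We use the standard co-coercivity inequality for smooth convex functions,
$$\|\nabla c^i(w)-\nabla c^i(y)\|^2\le H\,(\nabla c^i(w)-\nabla c^i(y))\cdot(w-y).\tag{1}$$

Start $w_0$ from $D^*_\eta$ and give both chains the same examples. Put $\Delta_t=w_t-y_t$ and $\zeta=\nabla c^i(w_t)-\nabla c^i(y_t)$, so that $\Delta_{t+1}=\Delta_t-\eta\zeta-\varepsilon^i$. By (1),
$$\|\eta\zeta+\varepsilon^i\|^2\le\tfrac32\eta^2\|\zeta\|^2+3\|\varepsilon^i\|^2\le\tfrac32\eta\,\zeta\cdot\Delta_t+3\|\varepsilon^i\|^2 .$$
Let $Q_t=\mathbf E[\zeta\cdot\Delta_t]$. Strong convexity gives $Q_t\ge\lambda\mathbf E\|\Delta_t\|^2$. Since $2B\|\Delta_t\|\le\frac{\eta\lambda}4\|\Delta_t\|^2+\frac{4B^2}{\eta\lambda}$, we obtain
$$\mathbf E\|\Delta_{t+1}\|^2\le\mathbf E\|\Delta_t\|^2-\frac\eta4Q_t+3V+\frac{4B^2}{\eta\lambda}.$$
If every $Q_t$ exceeded the claimed bound, $\mathbf E\|\Delta_t\|^2$ would fall by at least $V/4$ at every step, which is impossible. ∎

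## B Proof of Theorem 3: The Three Laws

The two identities in the next lemma are standard (see [11]).

**Lemma 8** *Let $\eta H\le\frac12$, let $w\sim D^*_\eta$, and let $i$ be an independent uniform index. Put $S^2=\mathbf E\|\nabla c^i(w)\|^2$. Then*
$$\mathbf E\nabla c(w)=0,\qquad\mathbf E[\nabla c(w)\cdot(w-w^*)]=\tfrac\eta2S^2,\qquad\mathbf E\|\nabla c^i(w)-\nabla c^i(w^*)\|^2\le2\eta H\sigma^2 .$$
*In particular $|S-\sigma|\le\sigma\sqrt{2\eta H}$.*

**Proof** The identities say that one step preserves $\mathbf Ew$ and $\mathbf E\|w-w^*\|^2$. Call the last expectation $\delta^2$. By (1) and the second identity, $\delta^2\le\eta HS^2/2\le S^2/4$. From $|S-\sigma|\le\delta$ we get $S\le2\sigma$, and so $\delta^2\le2\eta H\sigma^2$. ∎

**Proof of Theorem 3** A mean of $k+1$ vectors is the average of its leave-one-out means. Jensen's inequality therefore gives $\mathcal E_{k+1}\le\mathcal E_k$, and it also gives $\mathcal E_\infty\le\mathcal E_k$.

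For the mean $\bar w$ of $k$ copies, or for $\bar w=\mathbf Ew^1$, we have $c(\bar w)\ge c(w^1)+\nabla c(w^1)\cdot(\bar w-w^1)$. By independence and Lemma 8, the last term has expectation $-(1-1/k)\eta S^2/2$. This proves the first inequality.

Now run SGD at rates $\eta$ and $r\eta$ on the same examples. The pair again evolves by contractions, so it has a stationary version $(w,w')$. If $r=0$, take $w'=w^*$. Stationarity of $\mathbf E\|w-w'\|^2$ gives
$$2\,\mathbf E\big[(\nabla c(w)-r\nabla c(w'))\cdot(w-w')\big]=\eta\,\mathbf E\|\nabla c^i(w)-r\nabla c^i(w')\|^2 .$$
By convexity,
$$\nabla c(w)\cdot(w-w')\ge c(w)-c(w')\ge\nabla c(w')\cdot(w-w').$$
So the left side is at least $2(1-r)(\mathcal E_1(\eta)-\mathcal E_1(r\eta))$. By Lemma 8 the right side is at most $\eta\sigma^2(1-r+2\sqrt{2\eta H})^2$. ∎

**Remark** Let $(r_1,r_2)=(\frac12,1)$, $e_{1,k}=\frac12$ and $e_{2,k}=\max(0,\frac1k-\frac14)$, with $K\ge4$. This array satisfies (L1) to (L3) but is not attainable.

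To see this, take the pair above with $r=\frac12$. Let $X=\mathbf E[\nabla c(w)\cdot w']$ and $X'=\mathbf E[\nabla c(w')\cdot w]$, in units of $\eta\sigma^2/2$. All relations that follow hold up to $o(1)$. Stationarity of $\mathbf E[w\cdot w']$ gives $X+X'/2=1$. Convexity at $w$ gives $e_{1,1}\ge e_{2,1}+X-1$, so $X'\ge\frac12$. Average $w$ with three independent copies and use convexity at $w'$. This gives $e_{2,4}\ge e_{1,1}+X'/4-\frac12\ge\frac18$, a contradiction.

## C Proof of Theorem 4: The Fourth Law

**Fact 9** ([12, Theorem 4.1]) *There is a universal constant $C$ with the following property. A sum of $q$ independent copies of a centered real variable $X$ with variance $v>0$ can be coupled with an $N(0,qv)$ variable at mean squared distance at most $C\,\mathbf EX^4/v$.*

A Poisson variable of mean $\nu\ge1$ is a sum of $\lfloor\nu\rfloor$ independent Poisson variables with a common mean in $[1,2)$. It can therefore be coupled with $N(\nu,\nu)$ at mean squared distance $O(1)$.

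**Proof of Theorem 4** Implied constants depend only on $r$. Put
$$\rho=\sqrt{\eta Hm},\qquad\nu=1/\rho,\qquad q=m\nu,$$
so that $\eta Hq=\rho\le1$ and $m=\rho q$.

Independently for each example $i$, couple $N_i\sim\mathrm{Poi}(\nu)$ and $N_i'\sim\mathrm{Poi}(\nu/r^2)$ through a common standard normal variable. Then $(N_i-\nu)-r(N'_i-\nu/r^2)$ has mean zero and variance $O(1)$.

Independently of the counts, let $(w_0,w_0')$ be a coupling of $D_\eta^*$ and $D^*_{r\eta}$ that minimizes $\mathbf E\|w_0-w'_0\|^2$. The first chain processes $N_i$ copies of each example $i$, in uniformly random order, at rate $\eta$. The second does the same with $N_i'$ at rate $r\eta$.

Taken alone, the first chain is ordinary SGD run for an independent number $N\sim\mathrm{Poi}(q)$ of steps. The second is ordinary SGD run for $\mathrm{Poi}(q/r^2)$ steps. Both therefore keep their distributions. If $U$ and $U'$ are their displacements, minimality of the coupling gives
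$$0\le2\,\mathbf E[(U-U')\cdot(w_0-w_0')]+\mathbf E\|U-U'\|^2 .\tag{2}$$

*The quadratic term.* Write each stochastic gradient as $\nabla c^i(w^*)$ plus a remainder. By Lemma 8 each remainder has second moment at most $2\eta H\sigma^2$. Since $\sum_i\nabla c^i(w^*)=0$, the leading parts contribute
$$-\eta\sum_i\big[(N_i-\nu)-r(N_i'-\nu/r^2)\big]\nabla c^i(w^*)$$
to $U-U'$. Hence
$$\mathbf E\|U-U'\|^2=O(\eta^2m\sigma^2+\eta^2q^2\cdot\eta H\sigma^2)=O(\rho q\eta^2\sigma^2).$$

*The linear term.* The same splitting gives $\mathbf E\|w_t-w_0\|^2\le2\eta^2\sigma^2(t+2\eta Ht^2)$. Convexity and smoothness at $w_t$ give
$$\nabla c(w_t)\cdot(w_0-w_0')\ge c(w_0)-c(w_0')-\tfrac H2\|w_t-w_0\|^2 .$$
Take expectations, multiply by $-\eta\Pr(N>t)$ and sum over $t\ge0$. With $J=\mathcal E_1(r\eta)-\mathcal E_1(\eta)$ we get
$$\mathbf E[U\cdot(w_0-w_0')]\le\eta qJ+O\big(\eta^3H\sigma^2(q^2+\eta Hq^3)\big)=\eta qJ+O(\rho q\eta^2\sigma^2).$$
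In the same way, $\mathbf E[U'\cdot(w'_0-w_0)]\le-\eta qJ/r+O(\rho q\eta^2\sigma^2)$.

Substituting into (2) yields $(1/r-1)J\le O(\rho\eta\sigma^2)$. ∎

## D Choosing the Speeds of Forgetting

Let $\mathcal T$ be the convex set of matrices of the form
$$t_{ij}=\sum_{l=1}^M\pi_l\frac{\gamma_{il}}{\gamma_{il}+\gamma_{jl}}\qquad(1\le i,j\le n),\tag{3}$$
where $M$ is finite, all $\pi_l$ and $\gamma_{jl}$ are positive, and $\sum_l\pi_l=1$. Note that $t_{jj}=\frac12$.

**Definition 10** *An array $e$ is* strictly consistent *if*
$$r_j>e_{j,1}>\dots>e_{j,K}>e_{j,\infty}>0\quad\text{for all }j,$$
*and some $t\in\mathcal T$ satisfies*
$$e_{j,k}>e_{i,1}-r_i+\frac{2r_j}{k}t_{ij}\qquad\text{whenever }(j,k)\ne(i,1).\tag{4}$$

**Lemma 11** *Every array that satisfies (L1) to (L3) and the proviso of Theorem 5 is a limit of strictly consistent arrays.*

**Proof** We first find $t$ in the closure $\overline{\mathcal T}$ that satisfies (4) with weak inequalities. For $n=1$ this is (L2). Assume therefore that $e_{j,k}\ge e_{j,1}/k$.

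*Reduction to extreme sequences.* Put $\psi_j=r_j-e_{j,1}$, with $\psi_0=0$. By (L1) and (L3), $\psi_{j-1}\le\psi_j\le r_j$. For $k=1$ the weak form of (4) reads
$$r_j(2t_{ij}-1)\le\psi_i-\psi_j .\tag{5}$$
Write $\psi_j=(1-p_j)\psi_{j-1}+p_jr_j$ with $p_j\in[0,1]$. Then $\psi$ is the expectation of a random sequence that jumps to $r_j$ at step $j$ with probability $p_j$, independently of the past, and otherwise stays where it is. Since (5) is linear in $(\psi,t)$, we may assume that $\psi_j\in\{\psi_{j-1},r_j\}$ for all $j$.

*The case $k=1$.* Let $\delta_j=(\psi_j-\psi_{j-1})/r_j\in[0,1]$. In both cases $\psi_{j-1}=(1-\delta_j)\psi_j$. Mark each index $j$ independently with probability $\delta_j$. Let $\gamma_j$ be $\Lambda$ raised to the number of marked indices up to $j$.

Averaging $\gamma_i/(\gamma_i+\gamma_j)$ over the marks and letting $\Lambda\to\infty$ gives $t\in\overline{\mathcal T}$. For $i>j$ it satisfies
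$$2t_{ij}-1=1-2t_{ji}=1-\prod_{j<l\le i}(1-\delta_l)=:u .$$
On the one hand, $u\le\sum_{j<l\le i}\delta_l\le(\psi_i-\psi_j)/r_j$. On the other hand, $\psi_i-\psi_j=\psi_iu\le r_iu$. These are (5) for the pairs $(i,j)$ and $(j,i)$.

*General $k$.* Since $e_{i,1}\le r_i$,
$$e_{i,1}-r_i+\frac{2r_j}kt_{ij}\le\frac1k\big(e_{i,1}-r_i+2r_jt_{ij}\big)\le\frac{e_{j,1}}k\le e_{j,k}.\tag{6}$$

*Strictness.* The array $e^0_{j,k}=\frac{r_j}4(1+\frac1k)$ is strictly consistent, with $t^0_{ij}=r_i/(r_i+r_j)$. For $k=1$ this is the strict inequality between arithmetic and harmonic means. For $k>1$ it follows from (6), whose last step is now strict.

Every proper convex combination of $(e,t)$ and $(e^0,t^0)$ therefore satisfies all inequalities strictly. A small perturbation moves its matrix into $\mathcal T$. ∎

## E Constructing the Objective

Fix a strictly consistent $e$, together with $\pi$ and $\gamma$ as in (3). Limits are taken as $\eta\to0$ and $\eta d\to\infty$, where $d$ is an integer. We prescribe points, values and gradients and then interpolate, as in [13]. Sending fresh noise into fresh coordinates is also a known device, used for instance in [6].

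### E.1 Profiles

Let
$$\theta(u)=\delta\ln(1+u)+\delta'u,\qquad A_{jl}(u)=e^{-\gamma_{jl}\theta(u)},$$
$$t^{(k)}_{ij}=\sum_l\pi_l\int_0^\infty-A_{il}'(u)\,A_{jl}(u/k)\,du\qquad(k\le K).$$
Substituting $\theta$ for $u$ shows that $t^{(1)}=t$.

When $\delta'=0$ we have $A_{jl}(u)\le A_{jl}(u/k)\le k^{\delta\gamma_{jl}}A_{jl}(u)$. So $t^{(k)}$ is close to $t$ for small $\delta$. For fixed $\delta>0$, $t^{(k)}$ is continuous at $\delta'=0$, by Scheffé's lemma for the probability densities $-A'_{il}$. We fix $\delta,\delta'>0$ such that (4) holds with $t^{(k)}$ in place of $t$ for every finite $k$.

For integers $s\ge0$ define
$$a_j(s,l)=r_j\eta\sqrt{\pi_l}\,A_{jl}(\eta s),\qquad b_j(s,l)=\frac{a_j(s,l)-a_j(s+1,l)}{r_j\eta}.$$
There is a constant $C_1$ such that, for small $\eta$,
$$0<a_j(s,l),\,b_j(s,l)\le C_1\eta e^{-\eta s/C_1},\qquad\frac1{C_1}\le\frac{b_j(s,l)-b_j(s+1,l)}{a_j(s,l)-a_j(s+1,l)}\le C_1 .\tag{7}$$
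The first bound holds because $\delta'\le\theta'\le\delta+\delta'$. For the second, the logarithmic derivative of $-A'_{jl}$ is $\theta''/\theta'-\gamma_{jl}\theta'$, which lies between two negative constants. Hence $1-b_j(s+1,l)/b_j(s,l)$ lies between two positive multiples of $\eta$.

### E.2 Points and Slopes

A parameter vector consists of a $d\times M$ matrix, with rows $s=0,\dots,d-1$, and a *tag* in $\mathbf R^n$. Let $\chi_1,\dots,\chi_n$ be the unit vectors of $\mathbf R^n$. The letter $P$ denotes a signed permutation of the rows, which leaves the tag fixed.

Call a vector *sorted* if each column of its matrix is nonnegative and nonincreasing. For sorted $g$ and $z$, the rearrangement inequality gives
$$g\cdot Pz\le g\cdot z .\tag{8}$$
It is strict for $P\ne I$ if all columns of both are positive and strictly decreasing.

We use a class $\alpha=0$ and classes $\alpha=(j,k)$. Each class has a value $\frac\eta2e_\alpha$, a point $z_\alpha$ and a slope $g_\alpha$. For class $0$ all three are zero. For the others,
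$$z_{j,k}=\big(\tfrac1ka_j(\lfloor s/k\rfloor,l),\ \sqrt\eta\,\chi_j\big),\qquad g_{j,1}=(b_j,\ 0),$$
$$g_{j,k}=\big(\Lambda_{j,k}\,\eta\,\mathbf 1\{l=1,\ \eta s<R\},\ \Lambda\sqrt\eta\,\chi_j\big)\qquad(k\ge2).$$
The matrix of $z_{j,\infty}$ is zero, and $\Lambda_{j,\infty}=0$. All these vectors are sorted and have norm $O(\sqrt\eta)$.

**Lemma 12** *There are positive constants $R,\Lambda,\mu$ and $\Lambda_{j,k}$, $2\le k\le K$, such that for small $\eta$ and large $\eta d$,*
$$\tfrac\eta2e_\beta\ge\tfrac\eta2e_\alpha+g_\alpha\cdot(Pz_\beta-z_\alpha)+\mu\eta\qquad\text{for all }\alpha\ne\beta\text{ and all }P.$$

**Proof** By (8) we may take $P=I$. It then suffices to show that
$$e_\beta>e_\alpha+\lim\tfrac2\eta\,g_\alpha\cdot(z_\beta-z_\alpha).$$
For $\alpha=0$ this says $e_\beta>0$.

Let $\alpha=(i,1)$. Riemann sums give $\frac2\eta g_{i,1}\cdot z_{j,k}\to\frac{2r_j}kt^{(k)}_{ij}$, read as zero for $k=\infty$. The limit equals $r_i$ when $(j,k)=(i,1)$. So the claim is (4) with $t^{(k)}$, or $e_{i,1}<r_i$ if $\beta=0$.

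Let $\alpha=(j,k)$ with $k\ge2$, and first take $\beta=(j,k')$. If $k=\infty$, the claim is $e_{j,k'}>e_{j,\infty}$. Otherwise the limit equals $2\Lambda_{j,k}(\omega_k-\omega_{k'})$, where
$$\omega_k=r_j\sqrt{\pi_1}\int_{R/k}^\infty A_{j1}(u)\,du .$$
Choose $\Lambda_{j,k}=(\omega_k\omega_{k+1})^{-1/2}$. Since $\theta'\ge\delta'$, we have $\omega_k/\omega_{k+1}\to0$ as $R\to\infty$. Hence $2\Lambda_{j,k}(\omega_k-\omega_{k'})$ tends to $0$ for $k'<k$ and to $-\infty$ for $k'>k$. As $e_{j,k}$ is strictly decreasing in $k$, a large $R$ suffices.

For every remaining $\beta$ the tags contribute $-2\Lambda$ to the limit. We choose $\Lambda$ last, and large enough. ∎

### E.3 Interpolation

**Lemma 13** *For every sufficiently small constant $\lambda>0$, and for small $\eta$ and large $\eta d$, there is a convex function $h$ with $\lambda^{-1}$-Lipschitz gradient and $\|\nabla h\|=O(\sqrt\eta)$ such that $c_0=\frac\lambda2\|\cdot\|^2+h$ has minimum $c_0(0)=0$ and*
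$$c_0(Pz_\alpha)=\tfrac\eta2\big(e_\alpha+O(\lambda)\big),\qquad\nabla c_0(Pz_{j,1})=Pg_{j,1}.$$
*The implied constants do not depend on $\lambda$.*

**Proof** Put $\tilde g_{j,1}=g_{j,1}-\lambda z_{j,1}$, and $\tilde g_\alpha=g_\alpha$ for the other classes. Define
$$\varphi(w)=\max_{\alpha,P}\big[\tfrac\eta2e_\alpha+\tilde g_\alpha\cdot(Pw-z_\alpha)\big],\qquad h(w)=\min_u\big[\varphi(u)+\tfrac1{2\lambda}\|w-u\|^2\big].$$
Both functions are convex, nonnegative and invariant under every $P$. Also $\varphi$ is $O(\sqrt\eta)$-Lipschitz.

The function $h$ is a Moreau envelope. Its gradient is therefore $\lambda^{-1}$-Lipschitz and $O(\sqrt\eta)$ in norm, and $0\le\varphi-h=O(\lambda\eta)$. Moreover $\nabla h(w)=g$ whenever $g\in\partial\varphi(w-\lambda g)$.

Let $\lambda<1/C_1$. By (7), the columns of $\tilde g_{j,1}$ and of $z_{j,1}-\lambda\tilde g_{j,1}$ are initial parts of sequences that decrease strictly to zero. Both vectors are thus sorted.

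We claim that the piece $(\beta,I)$ attains the maximum at $z_\beta$, and for $\beta=(j,1)$ also at $z_\beta-\lambda\tilde g_\beta$. Against pieces of the same class this is (8). Against other classes it follows from Lemma 12, because the perturbations are $O(\lambda\eta)$ and the margin is $\mu\eta$.

Therefore $\varphi(z_\beta)=\frac\eta2e_\beta$ and $\nabla h(z_{j,1})=\tilde g_{j,1}$. The lemma follows. ∎

## F The Surrogate Chain

Let $\xi^1,\dots,\xi^{2d}$ be the unit vectors with tag zero and a single nonzero row, equal to $\pm(\sqrt{\pi_1},\dots,\sqrt{\pi_M})$.

Fix $j$ and let $Y=\{Pz_{j,1}\}$. Each row of a point $y\in Y$ has a sign and a *rank* $s$, and equals $\pm a_j(s,\cdot)$. Write $g_y=Pg_{j,1}$ for $y=Pz_{j,1}$.

The map $\hat\phi^i$ is the move-to-front rule. The row touched by $\xi^i$ receives rank $0$ and the sign of $\xi^i$. The rows that were ahead of it move back one rank. By symmetry, this chain preserves the uniform distribution on $Y$.

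**Lemma 14** *Let $\varepsilon_0^i(y)=\hat\phi^i(y)-(y-r_j\eta g_y+r_j\eta\xi^i)$. Then, uniformly on $Y$,*
$$\mathbf E_i\|\varepsilon_0^i\|^2=O(\eta/d),\qquad\|\mathbf E_i\varepsilon_0^i\|^2=O(\eta/d^2).$$

**Proof** Subtracting $r_j\eta g_y$ turns each row $\pm a_j(s,\cdot)$ into $\pm a_j(s+1,\cdot)$. Consider the row of rank $s$, and take its sign to be positive.

With probability $1/d$ it is touched, and its error is $-a_j(s+1,\cdot)$. With probability $s/d$ a row ahead of it is touched, and its error is $r_j\eta\,b_j(s,\cdot)$. Otherwise its error is zero. Hence
$$\mathbf E_i\|\varepsilon^i_0\|^2\le\frac1d\sum_{s,l}\big(a_j^2+s\eta^2b_j^2\big),\qquad\|\mathbf E_i\varepsilon^i_0\|^2\le\frac1{d^2}\sum_{s,l}\big(a_j^2+s^2\eta^2b_j^2\big).$$
Both sums are $O(\eta)$ by (7). ∎

## G Application to Support Vector Machines

**Proof of Theorem 6** Since $\mathcal E_\infty\le\mathcal E_k\le\mathcal E_1$, we only need to control $\mathcal E_1$ and $\mathcal E_\infty$. By Lemma 11 and closedness, we may assume that $(e_{j,1})$ belongs to a strictly consistent array.

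Fix a small $\lambda$, then a small $\eta$, and put $d=\lceil\eta^{-2}\rceil$. Let $Z$ consist of $0$ and all points $Pz_{j,1}$. For $z=Pz_{j,1}$ put $v_z=\frac\eta2e_{j,1}$ and $g_z=Pg_{j,1}$. For $z=0$ both are zero. Let $\tilde g_z=g_z-\lambda z$. The proof of Lemma 13 and the strict form of (8) give
$$v_{z'}>v_z+\tilde g_z\cdot(z'-z)\qquad(z\ne z'\text{ in }Z).\tag{9}$$

*Lifting.* Add one coordinate. For a large number $\tau_0$ define
$$\tau_z=\sqrt{\tau_0^2+2v_z/\lambda},\qquad\hat z=(z,\tau_z),\qquad u_z=(-\tilde g_z,\lambda\tau_z),\qquad\beta_z=u_z\cdot\hat z .$$
As $\tau_0\to\infty$ we have $\lambda\tau_z(\tau_{z'}-\tau_z)\to v_{z'}-v_z$ and $\beta_z/\|u_z\|\to\infty$. By (9) we can fix $\tau_0$ such that
$$u_z\cdot\hat z'>\beta_z\ge\|u_z\|\qquad(z'\ne z).\tag{10}$$

*The dataset.* Let $p>0$ be a small rational number, chosen last. We write $O_*$ when the constant may depend on everything except $p$. The regularization constant is $p\lambda$, and all labels are $+1$. There are two kinds of examples, repeated so as to have the following frequencies.

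- *Noise examples* have features $(\xi^i,0)$. Each has frequency $p/(2d)$.
- *Margin examples* have features $x_z=(1-\delta_z)u_z/\beta_z$ for $z\in Z$. Each has frequency $(1-p)/|Z|$. Here $\delta_z=O_*(p)$ is the small root of $\delta_z(1-\delta_z)=p|Z|\beta_z/(1-p)$.

All features have norm at most one, so we may take $H=1+p\lambda$.

By (10), for small $p$ the only margin example with positive loss at $\hat z$ is $x_z$. It contributes $-pu_z$ to $\nabla c(\hat z)$ and $O_*(p^2)$ to $c(\hat z)$. Since $|\xi^i\cdot z|\le\eta<1$, all noise examples are active there. Thus
$$\nabla c(\hat z)=p\,\big(g_z+\mathbf E_i[(\xi^i\cdot z)\xi^i],\ 0\big),\qquad\big\|\mathbf E_i[(\xi^i\cdot z)\xi^i]\big\|\le\|z\|/d .\tag{11}$$
In particular $w^*=\hat0$ and $\sigma^2=p+O_*(p^2)$. For small $p$,
$$c(\hat z)-c(w^*)=p\,\big(v_z+O(\lambda\eta)+O(\eta^2)\big).\tag{12}$$

*The stationary distribution.* At rate $r_j\eta$ use the lifted chain of Appendix F. It moves on noise examples and stands still on margin examples.

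On a noise example its error is $\varepsilon^i_0-r_j\eta g_y+r_j\eta(\xi^i\cdot y)\xi^i+O_*(p)$. On a margin example its error is $O_*(p)$. The mean error is the mean displacement plus $r_j\eta\nabla c(y)$, and by (11) the terms in $g_y$ cancel in this sum. Lemma 14 therefore allows $V=O(p\eta^3)$ and $B^2=O(p^2\eta^5)$.

Lemma 2, with regularization $p\lambda$ and constants now depending on $\lambda$, gives
$$Q=O(p\eta^2),\qquad\mathbf E\|w-y\|^2=O(\eta^2).$$

*One machine.* By convexity,
$$0\le\mathbf E\big[c(w)-c(y)-\nabla c(y)\cdot(w-y)\big]\le Q .$$
Also $\|\nabla c(y)\|=O(p\sqrt\eta)$ by (11). Together with (12) this gives
$$\mathcal E_1(r_j\eta)=\tfrac{p\eta}2\big(e_{j,1}+O(\lambda)+o(1)\big).$$

*Infinitely many machines.* We bound the gap $\mathbf Ec(w)-c(\mathbf Ew)$ for each of the three parts of $c$.

The regularizer contributes $\frac{p\lambda}2\mathbf E\|w-\mathbf Ew\|^2$. The last coordinate of $y$ is constant, so this is $p\eta\,(O(\lambda)+o(1))$.

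The average loss of the noise examples lies between $\frac12$ and $\frac12+\frac12\mathbf E_i(\xi^i\cdot w)^2$ at every $w$. They therefore contribute $O(p\eta/d)$.

For a margin example with features $x$ and loss $f$, put $\ell=\max(0,1-x\cdot w)$ and $\ell'=\max(0,1-x\cdot y)$. Then
$$f(w)\le(\ell-\ell')^2+\ell'^2\le(\nabla f(w)-\nabla f(y))\cdot(w-y)+O_*(p^2).$$
Since $f\ge0$, these examples contribute at most $Q+O_*(p^2)$.

Hence $\mathcal E_1-\mathcal E_\infty=p\eta\,(O(\lambda)+o(1))$. Let $p\to0$, then $\eta\to0$, then $\lambda\to0$. ∎

## H Completing the Characterization

**Proof of Theorem 5** Necessity is Theorem 3. For sufficiency, Lemma 11 lets us assume that $e$ is strictly consistent. With $c_0$ from Lemma 13, take the $m=2d$ nonnegative losses
$$c^i(w)=c_0(w)-\xi^i\cdot w+\tfrac1{2\lambda}.$$
Then $w^*=0$, $\sigma=1$, $H=\lambda+1/\lambda$ and $G=1+O(\sqrt\eta)$.

Fix $j$ and start the chain of Appendix F from the uniform distribution. Its errors relative to SGD at rate $r_j\eta$ are exactly the $\varepsilon_0^i$. Lemmas 2 and 14 couple $w\sim D^*_{r_j\eta}$ with a uniform $y\in Y$ such that
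$$\mathbf E\|w-y\|^2=O\Big(\frac1d+\frac1{\eta d^2}\Big)=o(\eta).$$
Since $\mathbf Ey=z_{j,\infty}$, we get $\|\mathbf Ew-z_{j,\infty}\|^2=o(\eta)$.

For finite $k$ take independent copies $(w^q,y^q)$, $q=1,\dots,k$. Let $s_0=\lceil\sqrt{d/\eta}\rceil$, so that $\eta s_0\to\infty$ and $s_0/d\to0$. Call a row *private* to copy $q$ if its rank is below $s_0$ in $y^q$ and in no other copy. Let $\tilde y^q$ be $y^q$ with all its other rows set to zero. By (7) and independence,
$$\mathbf E\|y^q-\tilde y^q\|^2=O\big(\eta e^{-2\eta s_0/C_1}+\eta ks_0/d\big)=o(\eta).$$

Private rows of different copies are distinct, and $z_{j,k}$ contains $k$ copies of $a_j(s,\cdot)/k$ for each $s<s_0$. So some random $Pz_{j,k}$ agrees with $\frac1k\sum_q\tilde y^q$ on the tag and on all private rows. Its remaining rows have total squared norm at most $k^{-2}\sum_q\|y^q-\tilde y^q\|^2$. Therefore
$$\mathbf E\Big\|\frac1k\sum_qw^q-Pz_{j,k}\Big\|^2=o(\eta).$$

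Because $\nabla c(0)=0$, we have $|c(u)-c(v)|\le H(\|u\|+\|v\|)\|u-v\|$. The Cauchy–Schwarz inequality and Lemma 13 now give, for all $j$ and $k$,
$$\frac{2\mathcal E_k(r_j\eta)}{\eta\sigma^2}=e_{j,k}+O(\lambda)+o(1).$$
Choose $\lambda$ small, and then $C$ large. ∎

**Proof of Theorem 7** Necessity follows from Theorems 3 and 4. For sufficiency we may assume, by closedness, that each increment $\delta_j=e_{j,1}-e_{j-1,1}$ satisfies $0<\delta_j<r_j-r_{j-1}$.

Put $\rho_0=0$ and $\rho_1=1$. For $j\ge2$ choose $\rho_j$ with
$$\frac{r_j}{r_j-\delta_j}<\frac{\rho_j}{\rho_{j-1}}<\frac{r_{j-1}+\delta_j}{r_{j-1}} .$$
This interval is nonempty by the assumption on $\delta_j$. Prescribe
$$F(0)=F'(0)=0,\qquad F(\rho_j)=e_{j,1},\qquad F'(\rho_j)=r_j/\rho_j .$$
On each interval $[\rho_{j-1},\rho_j]$, the slope of the chord lies strictly between the two prescribed derivatives. Hence these data are matched by a continuously differentiable, piecewise quadratic $F$ on $[0,\infty)$ with $0<\lambda\le F''\le H$ for some constants $\lambda,H$.

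Let $d=\lceil\eta^{-1/2}\rceil$, and let $\xi^i$ range over the $2d$ signed coordinate vectors of $\mathbf R^d$. Take
$$c^i(w)=\tfrac\eta2F\big(\|w\|\sqrt{2/\eta}\big)-\xi^i\cdot w+\tfrac1{2\lambda}.$$
These functions are $\lambda$-strongly convex and $H$-smooth. They have $w^*=0$ and $\sigma=1$, and $\eta Hm\to0$.

Let $Y$ be the sphere $\|y\|^2=\eta\rho_j^2/2$. On it $c(y)-c(0)=\frac\eta2e_{j,1}$ and $\nabla c(y)=(r_j/\rho_j^2)\,y$. Put $\gamma=r_j^2\eta/\rho_j^2$. At rate $r_j\eta$,
$$\phi^i(y)=(1-\gamma)y+r_j\eta\xi^i .$$
Since $(r_j\eta)^2=2\gamma\|y\|^2$, we have $\|\phi^i(y)\|^2=(1+\zeta_i)\|y\|^2$, where
$$\zeta_i=\gamma^2+\frac{4r_j(1-\gamma)}{\rho_j^2}\,y\cdot\xi^i .$$
Here $|\zeta_i|=O(\sqrt\eta)$, $\mathbf E_i\zeta_i^2=O(\eta/d)$ and $\|\mathbf E_i[\zeta_i\phi^i(y)]\|=O(\eta^{3/2}/d)$.

Let $\hat\phi^i(y)$ be the radial projection of $\phi^i(y)$ onto $Y$. Its error is $(-\zeta_i/2+O(\zeta_i^2))\,\phi^i(y)$. Lemma 2 therefore applies with $V=O(\eta^2/d)$ and $B=O(\eta^{3/2}/d)$, and gives $\mathbf E\|w-y\|^2=O(\eta/d)$. As in the previous proof, $2\mathcal E_1(r_j\eta)/\eta\to e_{j,1}$ for every $j$. ∎
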